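# The Price of Monotonicity and Positive Involvement in Post-Training from Pairwise Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** As its regularization vanishes, Nash Learning from Human Feedback (NLHF) guarantees a win rate of 1/2 against every competing policy. It also violates monotonicity and positive involvement. We ask whether these violations are forced by the guarantee, and we find opposite answers for the two axioms. First, there are monotone rules that use only pairwise comparison counts and guarantee a constant win rate, however many candidates there are. If boundedly many challengers are exempted, the constant can approach 1/2. Second, and this is our main result, no such rule exists for positive involvement. For every pairwise rule satisfying that axiom, there are profiles of $n$ linear orders, with $n$ arbitrarily large, in which all but 34 annotators prefer one fixed candidate to almost everything the rule outputs. The optimal guarantee is thus $\Theta(1/n)$. Third, the obstruction lies in the data. Comparisons of three responses make both axioms compatible with a constant win rate, and first-choice counts restore a win rate near 1/2 against all but boundedly many challengers.

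## 1 Introduction

A language model that is post-trained on feedback from many people must somehow reconcile their disagreements. Direct Preference Optimization (DPO) (Rafailov et al., 2023), IPO (Azar et al., 2024), and NLHF (Munos et al., 2024) all do so using only how often each response is preferred to each other response. The case for NLHF rests on its *win rate*. In the unregularized limit, it outputs a maximal lottery (Fishburn, 1984; Brandl et al., 2016), which wins at least half of its comparisons against any other policy.

Holliday, Lesnikowski, and Maura-Rivero (2026), henceforth HLM, study these methods as reference-dependent probabilistic voting rules. They prove that NLHF is monotone only under heavy regularization. They also prove that DPO and NLHF both violate positive involvement: a new annotator who ranks a response first can lower its probability. HLM then ask what to make of such violations. That depends on whether a better designed method could avoid them while keeping what makes NLHF attractive.

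Existing impossibility theorems do not settle this question. Following Moulin (1988) and Pérez (2001), Holliday (2026, Remark 5) shows that probabilistic positive involvement is inconsistent with the Condorcet winner and loser criteria taken together. These criteria demand probabilities of exactly 1 and 0, so they leave open whether a rule can satisfy positive involvement and guarantee a win rate of 0.4, or even 0.01.

We show that no rule based on pairwise counts can guarantee any positive win rate while satisfying positive involvement (Theorem 3.4). The theorem assumes no Condorcet criterion, neutrality, continuity, or functional form. It holds even if a new annotator is allowed to reduce the probability of their favorite by any fixed factor.

Two possibility theorems locate the source of this impossibility. Monotonicity costs only a constant factor, even for intransitive preference models (Theorem 3.2). With slightly richer data, so do monotonicity and positive involvement together (Theorem 3.7). For ranked ballots, these constructions build on Condorcet winning sets (Elkind et al., 2015) and on the technique of sampling a few candidates from an equilibrium lottery (Charikar et al., 2025, 2026).

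The proofs appear in Appendix A.

## 2 Formal framework

A *profile* $\mathbf R$ assigns to each of $n\ge1$ voters (annotators) a weak order on a finite set $X$ of $m\ge2$ candidates (responses). Let $c_{x,y}$ be the number of voters who strictly prefer $x$ to $y$. The *margin* and the *win rate* of $x$ against $y$ are
$$M(x,y)=c_{x,y}-c_{y,x},\qquad W(x,y)=\frac12+\frac{M(x,y)}{2n}.$$
We extend $W$ bilinearly to lotteries on $X$.

By a *random ballot* we mean the linear order obtained by choosing a voter uniformly and breaking their ties by a uniformly random order of $X$. For $x\ne y$, it ranks $x$ above $y$ with probability $W(x,y)$. For $y\in S\subseteq X$, let $t(y\mid S)$ be the probability that it ranks $y$ first among $S$.

### 2.1 Pairwise rules

**Definition 2.1.** As in HLM, a *rule* $F$ maps a profile $\mathbf R$ and a full-support reference lottery $\rho$ on $X$ to a lottery $F(\mathbf R,\rho)$ on $X$. The rule is *pairwise* if it depends on $\mathbf R$ only through $X$, $n$, and the counts $c_{x,y}$.

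This is a probabilistic version of Fishburn's (1977) class C2. It contains the rules that HLM associate with DPO, IPO, and NLHF, as well as their proportional Borda rule.

### 2.2 Win-rate guarantees

**Definition 2.2.** A rule $F$ *guarantees* $c$ if $W(F(\mathbf R,\rho),y)\ge c$ for all $\mathbf R$, $\rho$, and $y\in X$. It guarantees $c$ *with $k$ exceptions* if, for all $\mathbf R$ and $\rho$, the inequality fails for at most $k$ candidates $y$.

In the first case, $F$ has win rate at least $c$ against every policy. In the second, it has win rate at least $c(1-k\delta)$ against every policy that gives no single response probability above $\delta$. Neither $c$ nor $k$ may depend on $m$ or $n$.

**Example 2.3.** By the minimax theorem, every profile has a *maximal lottery*, that is, a lottery $\pi$ with $W(\pi,y)\ge1/2$ for all $y$. This is optimal, since $W(\pi,\pi)=1/2$.

The output $\pi$ of NLHF with regularization parameter $\tau$ satisfies $W(\pi,\pi')\ge\frac12-\tau\,\mathrm{KL}(\pi'\|\rho)$ for every $\pi'$. It also satisfies $\pi\le e^{1/\tau}\rho$. So with uniform $\rho$, a positive guarantee requires $\tau\to0$ as $m$ grows.

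## 3 Axiomatic analysis

### 3.1 Monotonicity

**Definition 3.1.** A profile $\mathbf R^+$ *improves* $x$ relative to $\mathbf R$ if it has the same voters and candidates, all comparisons not involving $x$ are unchanged, and comparisons involving $x$ change only in favor of $x$. A rule is *monotone* if this implies $F(\mathbf R^+,\rho)(x)\ge F(\mathbf R,\rho)(x)$.

HLM prove that NLHF is monotone on weak orders exactly when $\tau\ge1/8$. By Example 2.3, no choice of $\tau$ combines monotonicity with a positive guarantee. Other rules do combine them.

To cover incomplete and intransitive feedback, call any $W:X^2\to[0,1]$ with $W(x,y)+W(y,x)=1$ a *preference model*.

**Theorem 3.2.**

(a) There is a monotone pairwise rule that guarantees $1/8$.

(b) For every $k\ge1$, there is a monotone pairwise rule that guarantees $\frac12-\frac6{\sqrt k}$ with $k$ exceptions.

(c) There are an absolute constant $c>0$ and a map $F$ from preference models to lotteries such that $W(F(W),y)\ge c$ for all $y$, and $F(W)(x)$ does not decrease when any $W(x,y)$ is increased at the expense of $W(y,x)$.

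Some loss is unavoidable in (a). Suppose $x$ beats $y$, $y$ beats $z$, and $z$ beats $x$ by positive margins $\alpha,\beta,\gamma$. The unique maximal lottery gives $x$ probability $\beta/(\alpha+\beta+\gamma)$, which decreases in $\alpha$. By compactness, the guarantees of monotone rules are bounded away from $1/2$.

### 3.2 Involvement

**Definition 3.3.** Let $K\ge1$. A rule satisfies *positive involvement within a factor $K$* if
$$F(\mathbf R^+,\rho)(x)\ge F(\mathbf R,\rho)(x)/K$$
whenever $\mathbf R^+$ results from $\mathbf R$ by adding one voter who ranks $x$ uniquely first. The case $K=1$ is *positive involvement*. A rule satisfies *negative involvement* if adding a voter who ranks $x$ uniquely last never increases the probability of $x$.

Our main result shows that Theorem 3.2 has no analogue for positive involvement.

**Theorem 3.4.** Let $n\ge38$ be even, and let $K\ge1$, $k\ge1$, and $\varepsilon>0$. There is a finite set $X$ with the following property. Let $F$ be a pairwise rule that satisfies positive involvement within a factor $K$ on profiles of linear orders, and let $\rho$ be any reference lottery on $X$. Then there are a profile $\mathbf R$ of $n$ linear orders on $X$ and sets $Y,T\subseteq X$, with $|Y|=k$, such that:

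1. $F(\mathbf R,\rho)$ assigns probability at most $\varepsilon$ to $X\setminus T$;
2. at least $n-34$ voters rank every member of $Y$ above every member of $T$.

In particular, $W(F(\mathbf R,\rho),y)\le 34/n+\varepsilon$ for every $y\in Y$.

Thus no such rule guarantees any $c>0$, with any fixed number of exceptions. Equivalently, under every pairwise rule with a positive guarantee, a *single* new voter can reduce the probability of their favorite by an arbitrarily large factor.

The rate $1/n$ is optimal. The Minimax rule chooses a candidate $x$ maximizing $\min_{y\ne x}W(x,y)$, with a fixed tie-breaking order. It is pairwise and satisfies positive involvement. On $n\ge2$ linear orders it has win rate at least $1/n$ against every candidate, because any voter's favorite does.

**Remark 3.5.** The proof of Theorem 3.4 can be pictured as follows. Suppose a very large group of similar candidates beats $x$. We add voters who rank $x$ first, and we choose the rest of their ballots so that $x$ becomes indistinguishable, in the pairwise counts, from many members of that group. Then $x$ has tiny probability after the addition, so it had tiny probability before.

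We arrange this for every candidate outside $T$. The difficulty is that $x$ may do better than the group against some candidate $z$, and voters who rank $x$ first cannot erase that advantage. We therefore supply "mirror images" of $z$, against which the group does better than $x$. The mirror images must be dealt with in turn. The recursion ends because each new generation is ranked below $Y$ by more voters than the last.

The theorem has consequences for negative involvement and for deterministic voting methods.

**Corollary 3.6.**

(a) The conclusion of Theorem 3.4 holds for every rule that depends on the profile only through its margins and satisfies negative involvement.

(b) Suppose a pairwise voting method always selects at most $b$ winners, and a winner remains a winner when a voter ranking it first is added. Then for every even $n\ge38$, there is a profile of $n$ linear orders in which $n-34$ voters rank one fixed candidate above all the winners.

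### 3.3 Involvement beyond pairwise data

The pairwise assumption cannot be dropped from Theorem 3.4. A little more information suffices to escape it.

**Theorem 3.7.** There are rules satisfying both monotonicity and positive involvement of each of the following kinds.

(a) A rule that uses only the frequencies $t(y\mid S)$ with $|S|=3$ and guarantees $1/12$.

(b) For every $\varepsilon>0$, a rule that uses only the win rates and the first-choice frequencies $t(x\mid X)$, and guarantees $\frac12-\varepsilon$ with a number of exceptions that depends only on $\varepsilon$.

**Remark 3.8.** Our rules ignore $\rho$, but sampling turns them into rules that stay close to it. Draw $N\ge3$ independent candidates from $\rho$, and apply the rule of Theorem 3.2(a) or 3.7(a) to the distinct candidates drawn. If only one is drawn, output it. This preserves the axioms. The resulting lottery $\pi$ satisfies $\pi\le N\rho$, so $\mathrm{KL}(\pi\|\rho)\le\log N$.

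Let $c$ be the original guarantee. On each sample, the rule is uniform on at most two candidates, and the set $B$ of candidates against which its win rate is below $c$ contains no sampled candidate. A union bound over pairs of draws gives $\Pr[\rho(B)>\delta]\le N^2e^{-\delta(N-2)}$ for all $\delta>0$. Hence for every policy $\pi'\le L\rho$,
$$W(\pi,\pi')\ge c\left(1-L\delta-N^2e^{-\delta(N-2)}\right).$$

Table 1 collects the results of this section.

**Table 1.** Win rates that can be guaranteed on profiles of weak orders.

| Axioms | Data | No exceptions | Boundedly many exceptions |
|---|---|---|---|
| None | pairwise | $1/2$ | $1/2$ |
| Monotonicity | pairwise | at least $1/8$, below $1/2$ | $1/2-\varepsilon$ |
| Positive involvement | pairwise | only $0$ | only $0$ |
| Both | full ballots | at least $1/12$, below $1/2$ | $1/2-\varepsilon$ |

## 4 Conclusion

The two voting-theoretic failures of NLHF identified by HLM have different causes. Non-monotonicity can be removed at a bounded cost in win rate. Violations of positive involvement are shared by every method that learns from pairwise counts and has a nontrivial win-rate guarantee. No change of loss, regularizer, or optimizer avoids them, but collecting richer feedback does.

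Our results concern worst cases. The number of candidates in the proof of Theorem 3.4 is enormous, and the optimal guarantee as a function of $m$ is open. So are the optimal constants in Theorems 3.2(a), 3.2(c), and 3.7(a). Our constant in Theorem 3.2(c) is very small. We also leave open whether Corollary 3.6(a) extends to pairwise rules that use the number of voters.

## A Appendix

### A.1 Proofs for monotonicity

For nonempty $S\subsetneq X$, let
$$v(S)=\min_{y\notin S}\frac1{|S|}\sum_{x\in S}W(x,y),$$
and let $v(X)=1$. Improving $x$ weakly raises $v(S)$ if $x\in S$ and weakly lowers it otherwise. Whenever we maximize over a family of sets, we break ties by a fixed order.

**Lemma A.1.** Let $\Phi,\Phi^+$ be real functions on a family of subsets of $X$. Suppose that for some $a$, we have $\Phi^+-\Phi\ge a$ on the sets containing $x$ and $\Phi^+-\Phi\le a$ on the others. If the maximizer of $\Phi$ contains $x$, then so does the maximizer of $\Phi^+$.

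*Proof.* Every set omitting $x$ still loses to the old maximizer. ∎

The next two lemmas adapt the sampling arguments of Charikar et al. (2025, 2026). The second of those papers shows that $\varepsilon$-approximate maximal lotteries with support size $O(1/\varepsilon^2)$ exist. We need uniform lotteries on distinct candidates.

**Lemma A.2.**

(i) Some set $S$ with $|S|\le2$ has $v(S)\ge1/8$.

(ii) Some set $S$ with $|S|=2$ has $t(y\mid S\cup\{y\})\le5/6$ for all $y\notin S$.

*Proof.* Let $\pi$ be a maximal lottery. For a random ballot, let $q_y$ be the $\pi$-mass ranked strictly below $y$. Then $\mathbb E\,q_y\le W(y,\pi)\le1/2$.

Independently draw $a,b$ from $\pi$ and $V_1,V_2$ uniformly from $[0,1]$. Put $U_1=q_a+V_1\pi(a)$ and $U_2=q_b+V_2\pi(b)$. Given the ballot, $U_1$ and $U_2$ are independent and uniform on $[0,1]$. If $y$ is above $a$ then $U_1\le q_y$, and likewise for $b$. With $U_-=\min(U_1,U_2)$ and $U_+=\max(U_1,U_2)$, every $q\in[0,1]$ satisfies
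$$\tfrac12\big(\mathbf 1[U_1\le q]+\mathbf 1[U_2\le q]\big)\le q+\max(\tfrac12-U_-,\,1-U_+),$$
$$\mathbf 1[U_+\le q]\le q+(1-U_+).$$
The final terms do not depend on $y$. Their expectations are $\frac13+\mathbb E(U_+-U_--\frac12)^+=\frac38$ and $\frac13$, respectively.

For (i), fix $a,b$ for which the conditional expectation of the first of these terms is at most $3/8$. Then $v(\{a,b\})\ge1-\frac12-\frac38$. For (ii), do the same with the second term. If $a=b$, add any second candidate. ∎

**Lemma A.3.** For every $1\le k\le m$, there is a set $S$ of size $k$ with $\sum_{x\in S}W(x,y)\ge k/2-6\sqrt k$ for all $y\notin S$.

*Proof.* We may assume $k>144$. Let $\kappa=k-2\sqrt k$. Apply the minimax theorem to the lotteries whose entries are at most $1/\kappa$. This gives such a lottery $\pi$ that minimizes $W(\pi,\cdot)$ among them. If $\pi(y)<1/\kappa$, then moving mass to $y$ shows that $W(\pi,y)\ge W(\pi,x)$ for all $x$ in the support of $\pi$. Hence $W(\pi,y)\ge1/2$.

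Put each $x$ in $S$ independently with probability $\kappa\pi(x)$, and let $\xi_x=\mathbf 1[x\in S]-\kappa\pi(x)$. Let $\Delta$ be the expectation, over a random ballot, of the largest absolute sum of $\xi$ over an initial segment of that ballot. Doob's $L^2$ inequality gives $\mathbb E\Delta\le2\sqrt k$.

By Markov's and Chebyshev's inequalities, $\Pr[\Delta>4\sqrt k]\le1/2$ and $\Pr[|S|>k]\le1/4$. Fix an outcome of positive probability that avoids both events. Every $y\notin S$ has $\kappa\pi(y)<1$, so
$$\sum_{x\in S}W(x,y)=\sum_{x\ne y}(\kappa\pi(x)+\xi_x)W(x,y)\ge\frac{\kappa-1}2-\Delta\ge\frac k2-6\sqrt k.$$
Enlarging $S$ to size $k$ preserves this bound. ∎

*Proof of Theorem 3.2(a).* If some singleton has $v\ge1/8$, output the singleton maximizing $v$. Otherwise output the uniform lottery on the pair maximizing $v$. By Lemma A.2(i), the win rate is at least $1/8$ against unselected candidates. It is at least $1/4$ against selected ones.

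Suppose a selected candidate $x$ is improved. If $x$ was selected alone, it still is. Otherwise no other singleton can reach $1/8$. So either $x$ is now selected alone, or it remains in the selected pair by Lemma A.1. ∎

*Proof of Theorem 3.2(b).* Output the uniform lottery on the set of size $\min(k,m)$ that maximizes $v$, and apply Lemmas A.1 and A.3. ∎

For intransitive preference models, the sampling lemmas are unavailable and we use unequal weights. The next lemma makes such weights monotone by perturbing each weight level independently, in the spirit of the isolation lemma of Mulmuley et al. (1987).

For nonempty finite sets $I,J$ and $A\in[0,1]^{I\times J}$, write $\mathrm{cov}(u)=\min_{y\in J}\sum_{x\in I}u_xA(x,y)$. Let $\mathrm{val}(A)$ be the maximum of $\mathrm{cov}(u)$ over $u\ge0$ with $\sum_xu_x\le1$.

**Lemma A.4.** For $0<\eta\le1/2$, there is a map $A\mapsto g\in\mathbb R_{\ge0}^I$ such that $g_x$ is nondecreasing in row $x$ of $A$, $\sum_xg_x\le36/\eta$, and $\mathrm{cov}(g)\ge\mathrm{val}(A)-3\eta$.

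*Proof.* Let $\Lambda=\{2^{-j}:0\le j\le\lceil\log_2|I|\rceil\}$, and let $\mathcal U$ consist of the $u\in(\Lambda\cup\{0\})^I$ with $\sum_xu_x\le3$. Rounding an optimal vector up gives some $u\in\mathcal U$ with $\mathrm{cov}(u)\ge\mathrm{val}(A)$.

For $x\in I$ and $\ell\in\Lambda$, take independent $\xi_{x,\ell}\in[0,1]$ with $\Pr[\xi_{x,\ell}>a]=(1-a)^2$ for $a\in[0,1]$. Define
$$\Phi(u)=\mathrm{cov}(u)+\eta\sum_{x:\,u_x>0}u_x\,\xi_{x,u_x}.$$
Almost surely $\Phi$ has a unique maximizer $u^*$ on $\mathcal U$, and $\mathrm{cov}(u^*)\ge\mathrm{val}(A)-3\eta$.

Fix $x$. For $\ell\in\Lambda\cup\{0\}$, let $\Phi_\ell=\max\{\Phi(u):u\in\mathcal U,\ u_x=\ell\}$. Define
$$\gamma_x=\max\{\ell:\Phi_\ell\ge\Phi_0\},\qquad g_x=\mathbb E\,\gamma_x.$$
Raising row $x$ leaves $\Phi_0$ unchanged and weakly raises each $\Phi_\ell$, so $g_x$ is nondecreasing in that row. Also $\gamma_x\ge u_x^*$, which gives the bound on $\mathrm{cov}(g)$.

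It remains to bound $g_x$. For $\ell\in\Lambda$, let $E_\ell$ be the event that $\Phi_\ell\ge\Phi_0$ and $u^*_x\le\eta\ell/8$. Then
$$\gamma_x\le\frac{8u_x^*}\eta+\sum_{\ell\in\Lambda}\ell\,\mathbf 1[E_\ell].\tag{1}$$

Fix $\ell$ and condition on all the noise except $\xi=\xi_{x,\ell}$. Let $\theta$ maximize $\Phi_\theta$ over $\theta\ne\ell$. Then $\Phi_\ell-\Phi_\theta=\eta\ell(\xi-a)$ for some real $a$ that does not depend on $\xi$. So $u_x^*=\ell$ if $\xi>a$, and $u_x^*=\theta$ if $\xi<a$.

Setting coordinate $x$ to zero shows that $\Phi_\theta\le\Phi_0+2\theta$. Thus $E_\ell$ requires both $d:=2\theta/(\eta\ell)\le1/4$ and $a-d\le\xi\le a$. For $d\le1/4$, we claim that
$$\Pr[a-d\le\xi\le a]\le2\Pr[\xi>a]+3d^2\Pr[\xi<a].$$
If $a\le1/2$, the left side is at most $2d\le1/2$, while $\Pr[\xi>a]\ge1/4$. If $a>1/2$, put $b=(1-a)^+$. The left side is at most $2bd+d^2\le b^2+2d^2$, while $\Pr[\xi>a]=b^2$ and $\Pr[\xi<a]\ge3/4$. This proves the claim.

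Removing the conditioning gives
$$\ell\Pr[E_\ell]\le2\ell\Pr[u_x^*=\ell]+\mathbb E\left[\frac{12(u_x^*)^2}{\eta^2\ell}\,\mathbf 1[\ell\ge8u_x^*/\eta]\right].$$
Summing the geometric series over $\ell$ bounds the total by $(2+3/\eta)\,\mathbb E u_x^*$. By (1), $g_x\le(12/\eta)\,\mathbb Eu_x^*$. Finally, $\sum_xu_x^*\le3$. ∎

*Proof of Theorem 3.2(c).* If there is a Condorcet winner, meaning a candidate $x$ with $W(x,y)>1/2$ for all $y\ne x$, output it. Otherwise, if $m<14$, output the uniform lottery.

In the remaining case we use a random partition, as in impartial selection (Alon et al., 2011). Choose a uniformly random candidate $w$. Put each other candidate independently in $J$ with probability $1/6$, and in $I$ otherwise. Apply Lemma A.4 with $\eta=1/48$ to the restriction $A$ of $W$ to $I\times J$, taking $g=0$ if $I$ or $J$ is empty. Give each $x\in I$ probability $g_x/1728$, and give the remainder to $w$. Output the average of this lottery over all the random choices.

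Raising the win rates of $x$ weakly raises its probability when $x\in I$. It has no effect on that probability when $x\in J$ or $x=w$. It cannot make another candidate a Condorcet winner, or stop $x$ from being one. So the map is monotone.

The guarantee is immediate in the first two cases. In the third, fix $y$. There is $z\ne y$ with $W(z,y)\ge1/2$. The event that $y\in J$ and $z\in I$ has probability $(1-\frac2m)\frac5{36}>\frac19$. Condition on it.

Let $\pi$ be a maximal lottery on $X\setminus\{y\}$. Take weight $1/2$ on $z$ plus half the restriction of $\pi$ to $I$. This vector shows that
$$\mathrm{val}(A)\ge\tfrac14-\tfrac12\pi(X\setminus I).$$
The conditional expectation of $\pi(X\setminus I)$ is at most $\frac16+\frac1{m-2}\le\frac14$. Hence that of $\mathrm{cov}(g)$ is at least $\frac18-3\eta=\frac1{16}$. The win rate against $y$ is therefore at least $1/(9\cdot16\cdot1728)$. ∎

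### A.2 Proof of Theorem 3.4

Write $n=2(r+15)$, so $r\ge4$. We first build a profile of $r+15$ weak orders. We then show how added voters can make a candidate indistinguishable from many others. Finally, we apply positive involvement.

The idea of adding voters who rank a candidate first and its conqueror next is due to Moulin (1988) and Pérez (2001). Cancelling margins by reversed ballots goes back to McGarvey (1953).

#### Construction of the profile

The candidates are partitioned into *blocks*, and every ballot ties the members of each block. We choose the sizes of the blocks last. The blocks are grouped into *chains*, each having one block at each of the *positions* $1,\dots,r-1$. The chains are grouped into nonempty *tiers* $1,\dots,r-1$. Tier 1 is a single chain, and $Y$ is its block at position 1.

A *link* is a pair $(B,B')$ of blocks at positions $j$ and $j+1$ of one chain in one of the tiers $1,\dots,r-2$. A block is *terminal* if it is not the first member of a link, that is, if it has position $r-1$ or lies in tier $r-1$. Let $T$ be the union of the terminal blocks.

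The ballots are as follows:

- $r$ linear orders $L_1,\dots,L_r$ of the blocks;
- one linear order $G$ of the blocks, in which higher positions of each chain rank higher;
- 14 copies of the weak order $H$ that ranks blocks by an integer *height* $h$, larger heights first, where $h$ increases by 1 at each step along a chain.

Let $M^L$ be the margin function of $L_1,\dots,L_r$, and let $M^G$ and $M^H$ be those of the single ballots $G$ and $H$. The margin function of the profile is $M=M^L+M^G+14M^H$. We build the tiers in order, never changing the relative ranking of existing blocks.

**The ballots $L_\omega$.** Let $\sigma_t$ be the permutation of $\{1,\dots,r\}$ that exchanges $1$ and $t$. A block at position $i$ in tier $t$ is *up* in $L_\omega$ if $i<\sigma_t(\omega)$, and *down* otherwise. Thus all of tier $t$ is up in $L_r$ and down in $L_t$.

Fix an order of the chains of tier $t$. Use it in $L_\omega$ for $\omega<r$, and use its reverse in $L_r$. Sort the up blocks by chain, with higher positions first within each chain, and sort the down blocks in the same way. For $t=1$, put the up blocks above the down blocks. For $t>1$, insert the up blocks immediately above the highest block of tier $t-1$, and put the down blocks at the very bottom.

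The following holds however many chains each tier has.

**Lemma A.5.** Let $(B,B')$ be a link in tier $t$.

(i) In each $L_\omega$, each block of a later tier is above all of tier $t$ or below all of it. If $Z$ is at position $i$ in tier $t+1$, then $M^L(B,Z)=M^L(B',Z)=2i-r$.

(ii) In $r-1$ of the ballots $L_\omega$, $B'$ is immediately above $B$. In the other, $B$ is above $B'$.

(iii) For any two distinct blocks, $M^L$ takes a value in $\{2i-r:1\le i\le r-1\}$.

(iv) In $L_2,\dots,L_{r-1}$, the block $Y$ is above every terminal block.

*Proof.* (i) A block of tier $t+1$ is above all of tier $t$ when it is up, and below all of it when it is down. At position $i$, it is up in $r-i$ ballots. Blocks of each subsequent tier are inserted at the bottom or directly above a block of the preceding tier, so the first claim follows by induction.

(ii) Let $B$ have position $j$. For the one $\omega$ with $\sigma_t(\omega)=j+1$, $B$ is up and $B'$ is down. In the other ballots, $B'$ is inserted immediately above $B$, and by (i) nothing later separates them.

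(iii) It suffices to show that the $r$ ballots are never unanimous. A block of tier $u$ is above the earlier tiers in $L_r$ and below them in $L_u$. Two chains of tier $u$ are ordered oppositely in $L_r$ and $L_u$. For positions $i<j$ in one chain of tier $u$, position $j$ is higher in $L_r$, and position $i$ is higher when $\sigma_u(\omega)=i+1$.

(iv) Let $2\le\omega\le r-1$. In $L_\omega$, the block $Y$ is up, and every block at position $r-1$ is down and hence below $Y$. All of tier $\omega$ is down, so it lies below tier 1. By the insertion rule, so do all later tiers. In particular, tier $r-1$ lies below $Y$. ∎

**Obstacles and mirrors.** For a link $(B,B')$ in tier $t$, Lemma A.5(ii) gives
$$M(B',B)=(r-2)+1+14=r+13=:s.$$
For any other block $Z$, let
$$d(Z)=M(B',Z)-M(B,Z).$$
The ballots $L_\omega$ together contribute $-2$ or $0$ to $d(Z)$. The ballot $G$ contributes $0$ or $2$. The copies of $H$ contribute $14$ if $h(Z)\in\{h(B),h(B')\}$ and $0$ otherwise. So $d(Z)$ is even and lies in $[-2,16]$.

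Call $Z$ an *obstacle* for the link if $d(Z)=-2$. In that case $G$ and $H$ contribute nothing to $d(Z)$. By Lemma A.5(i), obstacles lie in tiers $1,\dots,t$, so they are all known once tier $t$ is built.

Tier $t+1$ consists of one new chain for each link $(B,B')$ in tier $t$ and each obstacle $Z$ for that link. It is nonempty, because the third block of a chain is an obstacle for the chain's first link.

In $G$, insert the new chain immediately above $B$, and hence below $B'$. The number $M^L(B,Z)+M^G(B,Z)-1$ equals either $M^L(B,Z)$ or $M^L(B',Z)$. By Lemma A.5(iii), there is therefore a position $i$ with
$$2i-r=M^L(B,Z)+M^G(B,Z)-1.$$
Call the block at position $i$ of the new chain the *mirror* $Z^*$ of $Z$ for this link. Choose the heights of the new chain so that $h(Z^*)=h(Z)$. By Lemma A.5(i),
$$M(B',Z^*)=(2i-r)+1+14M^H(B,Z),$$
and $M(B,Z^*)$ is smaller by 2. Thus
$$M(B',Z^*)=M(B,Z),\qquad M(B,Z^*)=M(B',Z)=M(B,Z)-2.\tag{2}$$

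**Sizes.** Let $C$ be the total number of blocks, which depends only on $r$, and let $D=\lceil CK^{2s}/\varepsilon\rceil$. Assign sizes tier by tier, starting from $|Y|=k$.

- If $B'$ follows $B$ in a chain, set $|B'|=D|B|^2$.
- Give the first block of the chain created for $(B,B')$ and $Z$ the size $D|B||Z|$.

In particular, $|Z^*|\ge D|B||Z|$.

Finally, replace each ballot by two linear orders that break its ties in opposite ways. This gives a profile $\mathbf R_0$ of $n$ linear orders with margins $2M$. By Lemma A.5(iv), at least $2(r-2)=n-34$ of its voters rank all of $Y$ above all of $T$.

#### Making a candidate indistinguishable

**Lemma A.6.** Let $(B,B')$ be a link, let $x\in B$, and let $N=D|B|$. One can add $2s$ linear orders to $\mathbf R_0$, all ranking $x$ first, so that the orbit of $x$ under the margin-preserving permutations of the new profile has at least $N+1$ elements.

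*Proof.* Put $B_0=B$, and split $B'$ into sets $B_1,\dots,B_N$ of size $|B|$. For each obstacle $Z$ for this link, put $Z_0=Z$ and choose disjoint sets $Z_1,\dots,Z_N\subseteq Z^*$ of size $|Z|$. Let $P_i$ be the union of the sets $Z_i$ over all these obstacles. Define
$$O=X\setminus(B\cup B'),\qquad P=P_1\cup\dots\cup P_N,\qquad E=O\setminus(P_0\cup P).$$
For $w\in E$, let $d(w)$ be the value of $d$ on the block of $w$, so $d(w)\in\{0,2,\dots,16\}$. Let $E_j=\{w\in E:d(w)\ge2j\}$.

We first add the following weak orders to the weak-order profile. Each set listed between the symbols $\succ$ is an indifference class.

1. For each of $L_1,\dots,L_r,G$: the ballot that begins $B_0\succ B'$ and then ranks $O$ in the reverse of that order.
2. For $j=1,\dots,8$: the ballot $B_0\succ E_j\succ B'\succ O\setminus E_j$.
3. The two ballots
$$B_0\succ B_1\succ P_1\succ\dots\succ B_N\succ P_N\succ O\setminus P,$$
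$$B_0\succ B_N\succ P_N\succ\dots\succ B_1\succ P_1\succ O\setminus P.$$
4. Two copies of $B_0\succ B'\succ O\setminus P\succ P$.

There are $(r+1)+8+2+2=s$ new ballots. We compute the resulting margins.

*Between $B_i$ and $B_j$, for $i\ne j$.* The margin is $0$. If $i$ or $j$ is $0$, the new ballots cancel $M(B',B)=s$. Otherwise the two ballots of type 3 cancel each other, and all other ballots tie the two sets.

*Within $O$.* Type 1 cancels $M^L+M^G$, and types 3 and 4 sum to zero. Only the copies of $H$ and the ballots of type 2 remain. The latter put all of $P_0\cup P$ in their bottom class. Hence any height-preserving permutation of $P_0\cup P$, extended by the identity on $E$, preserves the margins within $O$.

*Between $B_i$ and $w\in E$.* For $i=0$, the margin is $M(B,w)+s$. For $i\ge1$, exactly $d(w)/2$ new ballots rank $w$ above $B_i$, and the others rank it below. So the margin is $M(B',w)+s-d(w)$, which again equals $M(B,w)+s$.

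*Between $B_i$ and $Z_j$.* Every new ballot ranks $B_i$ above $Z_j$, except that one ballot of type 3 ranks it below when $i,j\ge1$ are distinct. The margins are therefore:

| Case | Margin of $B_i$ over $Z_j$ |
|---|---|
| $i=j=0$ | $M(B,Z)+s$ |
| $i=j\ge1$ | $M(B',Z^*)+s$ |
| $i=0,\ j\ge1$ | $M(B,Z^*)+s$ |
| $i\ge1,\ j=0$ | $M(B',Z)+s$ |
| $i,j\ge1,\ i\ne j$ | $M(B',Z^*)+s-2$ |

By (2), the margin is $M(B,Z)+s$ if $i=j$ and $M(B,Z)+s-2$ otherwise.

Now fix $i\ge1$. Exchange $B_0$ with $B_i$, and exchange $Z_0$ with $Z_i$ for every obstacle $Z$, using any bijections. Since $h(Z^*)=h(Z)$, the four computations show that this permutation preserves all margins.

To pass to linear orders, fix a linear order of $X$ in which each $B_j$ is an interval. Replace each new ballot by two, breaking ties by this order and by its reverse. This doubles the margins, and each $B_j$ is an interval in each new ballot.

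In all $2s$ new ballots, rearrange each $B_j$ according to one fixed order of $B_j$, where the order of $B_0$ begins with $x$. All the new ballots now rank $x$ first, and only margins within the sets $B_j$ have changed. The permutation above still preserves all margins if its bijection from $B_0$ to $B_i$ respects these orders. So the orbit of $x$ meets each of $B_0,\dots,B_N$. ∎

#### Completing the proof

*Proof of Theorem 3.4.* The set $X$ constructed above does not depend on $F$ or $\rho$. For profiles $\mathbf R$ of linear orders on $X$, average over all permutations $\phi$ of $X$:
$$\overline F(\mathbf R)(x)=\frac1{m!}\sum_\phi F(\phi\mathbf R,\rho)(\phi x).$$
Then $\overline F$ is pairwise, satisfies positive involvement within a factor $K$, and commutes with relabeling the candidates. On linear orders, the margins and the number of voters determine the counts. So $\overline F(\mathbf R)$ is constant on each orbit of the margin-preserving permutations of $\mathbf R$.

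Let $x$ lie in a nonterminal block $B$, and let $\mathbf R^+$ be the profile given by Lemma A.6. Adding its $2s$ new voters one at a time gives
$$\overline F(\mathbf R_0)(x)\le K^{2s}\,\overline F(\mathbf R^+)(x)\le\frac{K^{2s}}{D|B|}\le\frac{\varepsilon}{C|B|}.$$
Summing over $x\in B$ and over the nonterminal blocks yields $\overline F(\mathbf R_0)(X\setminus T)\le\varepsilon$. Hence some $\phi$ satisfies $F(\phi\mathbf R_0,\rho)(X\setminus\phi T)\le\varepsilon$. The profile $\phi\mathbf R_0$ and the sets $\phi Y$ and $\phi T$ have both required properties. ∎

### A.3 Further proofs for involvement

*Proof of Corollary 3.6.* (a) We use a standard reversal argument (cf. Ding et al., 2025). Let the linear order $L$ rank $x$ first. Adding both $L$ and its reverse $L^{-1}$ leaves the margins unchanged. By negative involvement,
$$F(\mathbf R,\rho)(x)=F(\mathbf R+L+L^{-1},\rho)(x)\le F(\mathbf R+L,\rho)(x).$$
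So Theorem 3.4 applies.

(b) The proof of properties 1 and 2 in Theorem 3.4 uses only that the values of $F$ are nonnegative and sum to at most 1. Apply it with $K=1$ and $\varepsilon<1/b$ to the function that gives each winner weight $1/b$. Then every winner lies in $T$. ∎

*Proof of Theorem 3.7(a).* If $m=2$, output the uniform lottery. Otherwise output the uniform lottery on the pair $S$ that maximizes
$$\Phi(S)=n\min_{y\notin S}\big(1-t(y\mid S\cup\{y\})\big).$$
This is the criterion underlying the winning sets of Elkind et al. (2015).

For each voter and tie-breaking order, improving $x$ moves $x$ weakly up and preserves the order of the others. So it weakly raises $\Phi$ on pairs containing $x$ and weakly lowers it on other pairs. Adding a voter who ranks $x$ uniquely first raises $\Phi$ by exactly 1 on pairs containing $x$, and by at most 1 on other pairs. Lemma A.1 gives both axioms.

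By Lemma A.2(ii), the selected pair $\{a,b\}$ has $\Phi\ge n/6$. For $y\notin\{a,b\}$, a union bound gives $W(a,y)+W(b,y)\ge1/6$, so the win rate against $y$ is at least $1/12$. Against $a$ or $b$, it is at least $1/4$. ∎

*Proof of Theorem 3.7(b).* Choose an integer $q\ge\max(2,8/\varepsilon)$, and let $k_j=q^{j+2}$ for $0\le j\le q$. If $m\le k_q$, output the uniform lottery and count all candidates as exceptions.

Otherwise let $f(S)=\sum_{x\in S}t(x\mid X)$. For $1\le j\le q$, let $S_j$ maximize $n(v(S)+f(S))$ among sets of size $k_j$. Output the average of the uniform lotteries on $S_1,\dots,S_q$.

Improving $x$ weakly raises both $v$ and $f$ on sets containing $x$, and weakly lowers both on other sets. Adding a voter who ranks $x$ uniquely first raises $nv(S)$ by an amount in $[0,1]$ and raises $nf(S)$ by $\mathbf 1[x\in S]$. Lemma A.1 again gives both axioms.

Let $p_j$ be the maximum of $f$ over sets of size $k_j$. Take a set attaining $p_{j-1}$, add a set of size $k_j-k_{j-1}$ given by Lemma A.3, and enlarge the union to size $k_j$. The result has $f\ge p_{j-1}$ and
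$$v\ge\frac{(k_j-k_{j-1})/2-6\sqrt{k_j}}{k_j}\ge\frac12-\frac7q.$$
Since $f(S_j)\le p_j$, the choice of $S_j$ gives $v(S_j)\ge\frac12-\frac7q-(p_j-p_{j-1})$. The differences $p_j-p_{j-1}$ sum to at most 1. Averaging over $j$, the win rate is at least $\frac12-\frac8q\ge\frac12-\varepsilon$ against every candidate outside $S_1\cup\dots\cup S_q$. There are at most $qk_q$ exceptions. ∎
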